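\documentclass[11pt,fleqn,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{The smallest symmetric uniform determinantal\\
representations of bivariate polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A uniform determinantal representation expresses every bivariate polynomial of
degree at most $d$ as $\det(A+\lambda B+\mu C)$, with matrices that depend
affinely on its coefficients. To solve polynomial systems by
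structure-preserving methods for singular pencils, Hochstenbach, Mehl, and
Plestenjak introduced symmetric representations of size $\mathcal O(d^2)$.
It is shown that, over the real or complex numbers, the smallest symmetric
uniform representation has size exactly $2d-1$ for odd $d$ and $2d+1$ for even
$d$. For $d\ge3$ these sizes remain minimal if the entries may be arbitrary
rational functions of the coefficients. If, in addition, the determinant is
prescribed only up to a scalar factor, then the minimum drops to $2d$ for even
$d\ge4$. The construction uses the coefficients of
$(1+\lambda t+\mu t^2)^{\lfloor d/2\rfloor}$ in place of monomials. The
obstruction in even degree comes from a hyperelliptic curve attached to the
leading form of the polynomial.
\end{abstract}

\noindent{\bf Key words.} Symmetric determinantal representation, uniform
representation, bivariate polynomial system, singular symmetric pencil,
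sign characteristic, Witt group.

\smallskip
\noindent{\bf AMS subject classifications.} 15A22, 15A54, 14H50, 11E81, 65H04.

\section{Introduction}
Let
\begin{equation}\label{eq:p}
p(\lambda,\mu)=\sum_{i+j\le d}c_{ij}\,\lambda^i\mu^j
\end{equation}
be the generic bivariate polynomial of degree $d\ge1$. Its coefficients are
indeterminates, and $K=\C(c_{ij})$ is the field of rational functions in them.
We study formulas
\begin{equation}\label{eq:rep}
\det M=p,\qquad M=A+\lambda B+\mu C,\qquad A,B,C\in K^{N,N}.
\end{equation}
We call $M$ a \emph{rational representation} of size $N$. Following
\cite{BDDHP}, it is \emph{uniform} if all entries of $A,B,C$ are polynomials of
degree at most one in the $c_{ij}$. It is \emph{symmetric} if $M^T=M$. If we
only require $\det M=\delta p$ for some nonzero $\delta\in K$, we speak of a
\emph{scaled representation}.

Uniform representations are the bivariate counterparts of companion pencils.
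They turn a system of two polynomial equations into a two-parameter eigenvalue
problem, and then into a pencil of size $N^2$, which is typically singular
\cite{PH}. A dense eigensolver takes $\mathcal O(N^6)$ operations on this
pencil, so even the constant factor in $N$ matters. Real symmetric
representations lead to a real symmetric pencil, to which the
structure-preserving methods of Hochstenbach, Mehl, and Plestenjak \cite{HMP}
apply.

An individual complex polynomial has a symmetric representation of size $d$, a
result that goes back to Dixon \cite{Dixon}; see also \cite{Beauville}.
However, finding one involves solving nonlinear equations, and so does the
nonsymmetric construction of size $d$ in \cite{Plestenjak}. Without symmetry,
Boralevi, van Doornmalen, Draisma, Hochstenbach, and Plestenjak \cite{BDDHP}
found uniform representations of size $2d-1$. The symmetric formulas of Quarez
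\cite{Quarez} have size of order $d^2$. Those of \cite[Sec.~6]{HMP} have size
$\mathcal O(d^2)$ as well, with size $5$ for cubics and $11$ for quintics.
Linear size can be reached by symmetrizing a nonsymmetric formula, in the spirit
of \cite{GKKP}. Applied to \cite{BDDHP}, this gives size $4d-3$; see
Section~\ref{sec:constr}. The question is how much of this doubling is
necessary, and our main result answers it.

\begin{theorem}\label{thm:main}
Let $p$ be the generic polynomial \eqref{eq:p}.
\begin{enumerate}
\item For every $d\ge1$, the smallest size of a symmetric uniform
representation is
\[
4\lfloor d/2\rfloor+1=\begin{cases}2d-1&\text{if $d$ is odd},\\
2d+1&\text{if $d$ is even}.\end{cases}
\]
It is attained by a formula whose constants are rational numbers.
\item For $d\ge3$, there is no smaller symmetric rational representation.
\item For $d\ge3$, the smallest size of a symmetric scaled representation is
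$2d-1$ if $d$ is odd and $2d$ if $d$ is even.
\end{enumerate}
\end{theorem}

Thus, compared with the size $2d-1$ of \cite{BDDHP}, symmetry costs nothing in
odd degree, and exactly two rows and columns in even degree. Parity obstructions
are familiar from structured companion forms in one variable \cite{DDM}, where
they come from sums of indices. Ours is arithmetic, and it even distinguishes
$p$ from its scalar multiples.

Section~\ref{sec:prelim} collects the algebraic tools. The representations are
constructed in Section~\ref{sec:constr} and proved minimal in
Section~\ref{sec:lower}. Section~\ref{sec:other} treats Hermitian
representations and matrix polynomials. In Section~\ref{sec:appl} we relate the
sign characteristic of the resulting pencils to the Jacobian of the polynomial
system, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
We first recall some facts on symmetric matrices over a field $F\supseteq\C$;
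see \cite{MH}. Two nonsingular symmetric matrices are \emph{Witt equivalent} if
they become congruent after blocks
$\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ are added to them as
direct summands. The equivalence classes form the \emph{Witt group} $W(F)$ under
direct sums. We write $\langle a_1,\dots,a_n\rangle$ for the class of
$\diag(a_1,\dots,a_n)$, and $a\sim b$ if $a/b$ is a nonzero square in $F$. Since
$-1$ is a square, Witt equivalent matrices $X,Y$ satisfy $\det X\sim\det Y$.

\begin{theorem}[Residue homomorphism {\cite[Ch.~IV, \S1]{MH}}]\label{thm:res}
Let $F$ have a discrete valuation with uniformizer $\pi$ and residue field
$\overline F$ of characteristic zero. There is a group homomorphism
$\partial_\pi:W(F)\to W(\overline F)$ such that, for every unit $a$ with residue
$\overline a$,
\[
\partial_\pi\langle\pi^ka\rangle=\langle\overline a\rangle\ \text{ for odd }k,
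\qquad \partial_\pi\langle\pi^ka\rangle=0\ \text{ for even }k.
\]
\end{theorem}

Next, define the homogenization of $p$ and its restriction to the line at
infinity by
\[
P(\lambda,\mu,\nu)=\nu^dp(\lambda/\nu,\mu/\nu),\qquad
\varphi(t)=P(t,1,0)=c_{0d}+c_{1,d-1}t+\dots+c_{d0}t^d .
\]
As the coefficients are indeterminates, the curve $P=0$ is smooth, and $\varphi$
is irreducible over $K$ with the symmetric group $\mathfrak S_d$ as its Galois
group. The next lemma contains the remaining consequences of genericity that we
need. Its first part is the algebraic form of the well-known fact that the
Picard group of the generic plane curve is generated by the class of a line.

\begin{lemma}\label{lem:gen}
\begin{enumerate}
\item The graded ring $S=K[\lambda,\mu,\nu]/(P)$ is a unique factorization
domain (UFD), and $\nu$ is prime in $S$.
\item Let $d\ge3$. If $\rho\in K[t]/(\varphi)$ satisfies $\rho^2\in K$, then
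$\rho\in K$.
\item Let $f\in K[t]$ be nonzero. Suppose that $\varphi$ is a square modulo each
irreducible factor of $f$ of odd multiplicity. Then there are a nonzero
$\kappa\in K$ and a polynomial $\beta\in K[t]$ such that
\[
f\equiv\kappa\beta^2\pmod\varphi,\qquad 2\deg\beta\le\deg f .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
1) Eliminating $c_{00}$ shows that $\C[c_{ij},\lambda,\mu]/(p)$ is a polynomial
ring. Its localization $K[\lambda,\mu]/(p)$ is therefore a UFD. So is
$S[\nu^{-1}]$, which is a Laurent polynomial ring over that ring. Since
$P(\lambda,\mu,0)$ is irreducible of degree $d$, both $S$ and $S/(\nu)$ are
domains. The claim follows from Nagata's criterion
\cite[Lemma~19.20]{Eisenbud}: a Noetherian domain that becomes a UFD after
inverting a prime element is a UFD.

2) The stabilizer of a root of $\varphi$ is a maximal subgroup of
$\mathfrak S_d$. Hence the extension $K[t]/(\varphi)$ of $K$, which has degree
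$d>2$, contains no quadratic extension.

3) Eliminating $c_{0d}$ shows as in 1) that
$\mathcal R=K[t,y]/(y^2-\varphi)$ is a UFD. Each element of $\mathcal R$ has a
unique expression $\beta+\omega y$ with $\beta,\omega\in K[t]$. Its norm
$\beta^2-\varphi\omega^2$ is multiplicative, and is a nonzero constant exactly
if the element is a unit.

Let $\pi\in K[t]$ be irreducible with $\varphi\equiv g^2\pmod\pi$. In
$\mathcal R$, the element $\pi$ divides $(g-y)(g+y)$ but neither factor. So it
is not prime, and hence it is a product of two nonunits. Their norms are
nonconstant and have product $\pi^2$. Thus $\pi$ is a constant multiple of a
norm. Squares in $K[t]$ are norms too, and we obtain
$f=\kappa\,(\beta^2-\varphi\omega^2)$. The leading terms of $\beta^2$ and
$\varphi\omega^2$ cannot cancel, because $c_{d0}$ is not a square in $K$.
Therefore $2\deg\beta\le\deg f$.
\end{proof}

\section{Construction of symmetric representations}\label{sec:constr}
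We use the symmetric version of a known block form; compare
\cite[Prop.~5.2]{BDDHP} and, in one variable, \cite{DLPV}.

\begin{lemma}\label{lem:block}
Let $h$ be a polynomial vector of length $k+1$ with first entry $1$. Let
$R=[\,r\ \ R_1\,]$ be a $k\times(k+1)$ polynomial matrix such that $R_1$ is unit
lower triangular and $Rh=0$. For a symmetric polynomial matrix $Q$, put
\begin{equation}\label{eq:block}
M=\begin{bmatrix}Q&R^T\\R&0\end{bmatrix},\qquad q=h^TQh .
\end{equation}
Then $\det M=(-1)^kq$, and there is a polynomial vector $v$ with first entry $1$
such that $Mv=q\,e_1$.
\end{lemma}

\begin{proof}
The matrix $T=[\,h\ e_2\ \dots\ e_{k+1}\,]$ has determinant $1$. Congruence with
$\diag(T,I)$ takes $M$ to
\begin{equation}\label{eq:reduced}
\begin{bmatrix}q&*&0\\ *&*&R_1^T\\0&R_1&0\end{bmatrix}.
\end{equation}
The unimodular blocks $R_1$ and $R_1^T$ can be used to eliminate the starred
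blocks, which gives the determinant. Next, choose the polynomial vector $y$ for
which the last $k$ entries of $Qh+R^Ty$ vanish. Multiplication by $h^T$ shows
that the first entry equals $q$. Take $v=[\,h^T\ y^T\,]^T$.
\end{proof}

For instance, the vector
$h=[1,\lambda,\dots,\lambda^{d-1},\mu,\dots,\mu^{d-1}]^T$ joins the two monomial
vectors of \cite{BDDHP} and gives size $4d-3$. To halve this, we need a vector
$h$ that satisfies linear relations $Rh=0$ but whose pairwise products are
linearly independent.

Fix $m\ge0$ and define $h=[h_0,\dots,h_{2m}]^T$ by
\begin{equation}\label{eq:h}
G(t)=(1+\lambda t+\mu t^2)^m=\sum_{j=0}^{2m}h_j(\lambda,\mu)\,t^j .
\end{equation}
Then $h_0=1$, $h_{2m}=\mu^m$, and $\deg h_j\le m$. We set $h_{-1}=0$ and compare
coefficients in $(1+\lambda t+\mu t^2)\,G'=m\,(\lambda+2\mu t)\,G$ to obtain
\begin{equation}\label{eq:rec}
h_{j+1}-\frac{m-j}{j+1}\,\lambda h_j-\frac{2m-j+1}{j+1}\,\mu h_{j-1}=0,
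\qquad j=0,\dots,2m-1 .
\end{equation}
These equations have the form $Rh=0$, where $R$ is as in Lemma~\ref{lem:block}
with $k=2m$ and has entries of degree at most one.

\begin{lemma}\label{lem:basis}
The products $h_ih_j$ with $0\le i\le j\le2m$ form a basis of the polynomials in
$\Q[\lambda,\mu]$ of degree at most $2m$.
\end{lemma}

After homogenization and a complex change of variables, the $h_j$ span the
spherical harmonics of degree $m$. In that language the lemma is a classical
consequence of the Clebsch--Gordan formulas; see also \cite{EHU} for related
results on squares of linearly presented ideals. We give a direct proof.

\begin{proof}
The number of products equals the dimension $\binom{2m+2}2$, so it suffices to
show that they span over $\C$. Put $\ell_s=\nu+s\lambda+s^2\mu$. After
homogenization, the span contains $\ell_s^m\ell_t^m$ for all $s,t\in\C$. Suppose
that a nonzero linear functional $\Lambda$ on the forms of degree $2m$ vanishes
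on all of these. Then
\[
\Phi(a_0,a_1,a_2)=\Lambda\big((a_0\nu+a_1\lambda+a_2\mu)^{2m}\big)
\]
is a nonzero form. With $a(s)=(1,s,s^2)$, the coefficient of $\sigma^m\tau^m$ in
$\Phi(\sigma a(s)+\tau a(t))$ is $\binom{2m}m\Lambda(\ell_s^m\ell_t^m)=0$.

Write $\Phi=\Gamma^{m-n}\Psi$, where $\Gamma=a_0a_2-a_1^2$ does not divide
$\Psi$ and $\deg\Psi=2n$. Since
\[
\Gamma(\sigma a(s)+\tau a(t))=\sigma\tau\,(s-t)^2,
\]
the coefficient of $\sigma^n\tau^n$ in $\Psi(\sigma a(s)+\tau a(t))$ vanishes
for $s\ne t$, and hence also for $s=t$. There it equals
$\binom{2n}n\Psi(a(s))$. So $\Psi$ vanishes on the irreducible conic $\Gamma=0$
and is divisible by $\Gamma$, a contradiction.
\end{proof}

By Lemma~\ref{lem:basis}, every polynomial $q$ of degree at most $2m$ equals
$h^T\mathcal G(q)\,h$ for a unique constant symmetric matrix $\mathcal G(q)$.
The map $\mathcal G$ is linear and defined over $\Q$.

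\begin{theorem}\label{thm:upper}
Let $m=\lfloor d/2\rfloor$ and let $R$ be given by \eqref{eq:rec}. Distribute
the terms of $p$ so that $p=p_0+\lambda p_1+\mu p_2$ with $\deg p_i\le2m$. Then
\begin{equation}\label{eq:M}
M=\begin{bmatrix}\mathcal G(p_0)+\lambda\,\mathcal G(p_1)+\mu\,\mathcal G(p_2)&R^T\\
R&0\end{bmatrix}
\end{equation}
is a symmetric uniform representation of size $4m+1$. For even $d$ there is also
a symmetric scaled representation of size $2d$, with determinant $c_{0d}\,p$ and
with entries that are affine in the $c_{ij}$.
\end{theorem}

\begin{proof}
The first claim is Lemma~\ref{lem:block} with $k=2m$.

For the second, let $d=2m$ and partition
\[
h=\begin{bmatrix}\widehat h\\ \mu^m\end{bmatrix},\qquad
\mathcal G(p)=\begin{bmatrix}G_0&g\\g^T&c\end{bmatrix}.
\]
Here $c=c_{0d}$, since $\mu^d$ occurs in no product $h_ih_j$ other than
$h_{2m}^2$. The first $d-1$ equations in \eqref{eq:rec} read
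$\widehat R\,\widehat h=0$, and the last one reads $\mu^m=\ell^T\widehat h$ for
a vector $\ell$ of linear forms. Put $Q=G_0+g\ell^T+\ell g^T$, so that
$p=\widehat h^T(Q+c\,\ell\ell^T)\,\widehat h$. Taking the Schur complement of
the last diagonal entry and using Lemma~\ref{lem:block}, we get
\[
\det\begin{bmatrix}Q&\widehat R^T&c\,\ell\\ \widehat R&0&0\\
c\,\ell^T&0&-c\end{bmatrix}=-c\,(-1)^{d-1}p=c_{0d}\,p .\qedhere
\]
\end{proof}

\begin{example}
Let $m=2$. After rescaling two entries,
$h=[1,\ \lambda,\ \lambda^2+2\mu,\ \lambda\mu,\ \mu^2]^T$ and
\[
R=\begin{bmatrix}-\lambda&1&0&0&0\\-2\mu&-\lambda&1&0&0\\0&-\mu&0&1&0\\
0&0&-\frac12\mu&\frac12\lambda&1\end{bmatrix}.
\]
For a quartic $q$ with coefficients $c_{ij}$ we have
\[
2\,\mathcal G(q)=\begin{bmatrix}
2c_{00}&c_{10}&\frac12c_{01}&c_{11}-2c_{30}&c_{02}-4c_{40}\\
c_{10}&2c_{20}-c_{01}&c_{30}&c_{21}-4c_{40}&c_{12}-2c_{31}\\
\frac12c_{01}&c_{30}&2c_{40}&c_{31}&\frac12c_{03}\\
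c_{11}-2c_{30}&c_{21}-4c_{40}&c_{31}&2c_{22}-c_{03}&c_{13}\\
c_{02}-4c_{40}&c_{12}-2c_{31}&\frac12c_{03}&c_{13}&2c_{04}
\end{bmatrix}.
\]
Then \eqref{eq:M} is a $9\times9$ representation of all quintics.
\end{example}

\begin{remark}
Formula \eqref{eq:M} is valid over every field of characteristic zero. Size
$2d+1$ is available over every field of characteristic different from two. To
see this, let $u_{-1}=0$, $u_0=1$, and $u_{j+1}=\lambda u_j-\mu u_{j-1}$.
Induction on $j$ gives the Jacobi--Trudi identity
\[
u_iu_j-u_{i+1}u_{j-1}=\mu^ju_{i-j},\qquad 0\le j\le i\le d .
\]
The right side is $\lambda^{i-j}\mu^j$ plus terms of lower degree. After
replacing $u_{d+1}$ by $\lambda u_d-\mu u_{d-1}$, we can therefore write
$(-1)^dp=h^TQh$ with $h=[u_0,\dots,u_d]^T$ and a symmetric $Q$ of degree at most
one. Now apply Lemma~\ref{lem:block}.
\end{remark}

\section{Minimality of the representations}\label{sec:lower}
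Let $M=A+\lambda B+\mu C$ be a scaled representation of size $N$, and put
$\cM=\nu A+\lambda B+\mu C$. Then
\[
\det\cM=\delta\,\nu^{N-d}P .
\]
As in the classical theory \cite{Beauville,Dixon}, we start from the adjugate of
$\cM$ along the curve $P=0$. An equation of the form $\cM v=Pw$ is also used in
\cite{KNP}, there to construct definite representations over $\Q$.

\begin{proposition}\label{prop:adj}
Every scaled representation has size $N\ge2d-1$. If it is symmetric and
$N=2d-1+\eps$ with $\eps\in\{0,1\}$, then there are a nonzero $\gamma\in K$, a
nonzero $w\in K^N$, and a vector $v$ of forms of degree $d-1$, without a common
factor in $S$, such that
\begin{equation}\label{eq:adj}
\cM v=Pw,\qquad \adj\cM\equiv\gamma\,\nu^\eps vv^T\pmod P .
\end{equation}
Moreover, $w^T\adj(M)\,w$ is a nonzero element of $K$.
\end{proposition}

\begin{proof}
For each partial derivative $D$, Jacobi's formula gives
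\begin{equation}\label{eq:jacobi}
\tr\big(\adj(\cM)\,D\cM\big)\equiv\delta\,\nu^{N-d}DP\pmod P .
\end{equation}
So over the domain $S$ the adjugate is nonzero. It has rank one, since
$\det\cM=0$ in $S$. By Lemma~\ref{lem:gen}(1), we may divide a nonzero column
and a nonzero row by the greatest common divisors of their entries. This yields
\[
\adj\cM=g\,vu^T\quad\text{over }S,
\]
where the entries of $v$, and those of $u$, have no common factor. The products
$v_iu_j$ then have no common factor either, so $g\in S$. Divisors of nonzero
homogeneous elements are homogeneous. Hence $g,v,u$ are homogeneous, and
\[
\deg g+\deg v+\deg u=N-1 .
\]
We have $\cM v=0$ over $S$. Lifting $v$ to a vector of forms gives $\cM v=Pw$,
and $w\ne0$ because $\det\cM\ne0$. Thus $\deg v\ge d-1$. Likewise
$\deg u\ge d-1$, and so $N\ge2d-1$.

In the symmetric case we can take $u=v$. If $N=2d-1+\eps$, it follows that
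$\deg v=d-1$, that $w$ is constant, and that $\deg g=\eps$. If $\eps=1$, then
$g$ is prime in $S$, and by \eqref{eq:jacobi} it divides either $\nu$ or all
three partial derivatives of $P$. The latter would make the intersection points
of $g=0$ and $P=0$ singular points of the curve. Hence $g=\gamma\nu^\eps$ in
both cases.

Finally, $\cM v=Pw$ implies $\adj(\cM)\,w=\delta\nu^{N-d}v$. Comparison with
\eqref{eq:adj} gives $\gamma\,v^Tw=\delta\nu^{d-1}$ in $S$. Both sides have
degree less than $d$, so this is an identity of polynomials. Setting $\nu=1$, we
obtain $w^T\adj(M)\,w=\delta^2/\gamma$.
\end{proof}

\begin{lemma}\label{lem:cong}
Let $d\ge2$ and let $M$ be a symmetric scaled representation of size $N\le2d$.
Then $M$ is congruent over $K(\lambda,\mu)$ to $\diag(\alpha p,H)$, where
$\alpha\in K$, $H$ is a symmetric matrix over $K$, and $\alpha\det H=\delta$.
\end{lemma}

\begin{proof}
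After a constant congruence of determinant $1$, we may assume that $w=e_1$ in
Proposition~\ref{prop:adj}. The trailing principal submatrix $M_1$ of size $N-1$
then has a constant nonzero determinant. Write $M_1=H(I+X)$ with $H=M_1(0,0)$.
The entries of $X$ are homogeneous linear in $(\lambda,\mu)$, and
$\det(I+X)=1$. Hence $\det(I+\tau X)=1$ for all $\tau$, and $X$ is nilpotent.
The binomial series $Y=(I+X)^{1/2}$ is therefore a polynomial in $X$. From
$X^TH=HX$ we get $Y^THY=HY^2=M_1$. The Schur complement of $M_1$ in $M$ is
$\delta p/\det H$, which proves the claim.
\end{proof}

We now come to the obstruction in even degree. The idea is to compute the
residue of $M$ along the line at infinity in two ways. The comparison forces the
restriction of $v$ to this line into the kernel of the singular pencil
$\lambda B+\mu C$, in conflict with \eqref{eq:adj}.

\begin{theorem}\label{thm:even}
Let $d\ge4$ be even. There is no symmetric scaled representation of size $2d-1$,
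and there is no symmetric rational representation of size $2d$.
\end{theorem}

\begin{proof}
Suppose that $M$ is such a representation. Thus $N=2d-1+\eps$ with
$\eps\in\{0,1\}$, and $\delta=1$ if $\eps=1$. Let $\gamma,v,w$ be as in
Proposition~\ref{prop:adj}. A bar over a form denotes the substitution
$(\lambda,\mu,\nu)=(t,1,0)$. By \eqref{eq:adj},
\begin{equation}\label{eq:notker}
\overline\cM\,\overline v=\varphi\,w\ne0 .
\end{equation}
In particular $\overline v\ne0$. As $\deg\overline v<d$, it is also nonzero
modulo $\varphi$.

\smallskip\noindent
{\it Step 1: the residue at infinity.}
Consider $\widetilde M=\cM(t,1,\nu)=\nu M(t/\nu,1/\nu)$ over the discrete
valuation ring $\mathcal V=K[t,\nu]_{(\nu)}$, whose residue field is $K(t)$.
Since $\nu^d$ is a square, Lemma~\ref{lem:cong} shows that $\widetilde M$ is
congruent over $K(t,\nu)$ to $\nu\diag(\alpha P(t,1,\nu),H)$. Therefore
\begin{equation}\label{eq:residue}
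\partial_\nu\widetilde M=\langle\alpha\varphi\rangle\oplus H
\quad\text{in }W(K(t)),
\end{equation}
and the determinant of this class is $\delta\varphi$ up to squares.

\smallskip\noindent
{\it Step 2: the local diagonal form.}
A symmetric matrix over $\mathcal V$ can be diagonalized by congruence over
$\mathcal V$. Indeed, since $2$ is a unit, we can make a diagonal entry have
minimal valuation and use it as a pivot. Hence
\[
\widetilde M=Z^T\diag(\nu^{k_1}a_1,\dots,\nu^{k_N}a_N)\,Z,\qquad
0\le k_1\le\dots\le k_N,
\]
with $Z\in\mathrm{SL}_N(\mathcal V)$ and units $a_i$. Taking determinants gives
\begin{equation}\label{eq:sum}
k_1+\dots+k_N=d-1+\eps,\qquad \overline a_1\cdots\overline a_N=\delta\varphi .
\end{equation}
The largest power of $\nu$ that divides $\adj\cM$ is $\nu^k$, where
$k=k_1+\dots+k_{N-1}$. The prime $\nu$ does not divide $v$ in $S$, so
\eqref{eq:adj} implies $k\le\eps$.

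If $\eps=1$ and $k=0$, then the exponents are $(0,\dots,0,d)$. They are all
even, so $\partial_\nu\widetilde M=0$. This contradicts \eqref{eq:residue},
because $\delta\varphi$ is not a square. Thus $k=\eps$, and the exponents are
\begin{equation}\label{eq:exp}
(0,\dots,0,\ \eps,\ d-1).
\end{equation}

The matrix $E=\nu^{-\eps}\adj\cM$ consists of forms of degree $2d-2$. It
satisfies $\cM E=\delta\nu^{d-1}P\,I$ and $E\equiv\gamma vv^T\pmod P$. Since
$d-1>\eps$, the diagonal form shows that $\overline E$ is congruent over $K(t)$
to $\diag(0,\dots,0,\overline a_1\cdots\overline a_{N-1})$. We can therefore
write $\overline E=f\,uu^T$, where $u\in K[t]^N$ has coprime entries and
$f\in K[t]$ satisfies $f\sim\overline a_1\cdots\overline a_{N-1}$. Together with
\eqref{eq:sum}, this gives
\begin{equation}\label{eq:f}
\overline\cM u=0,\qquad
f\,uu^T\equiv\gamma\,\overline v\,\overline v^T\pmod\varphi,\qquad
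\overline a_N\sim\delta\varphi f .
\end{equation}
In particular, $\varphi$ does not divide $f$.

\smallskip\noindent
{\it Step 3: $f$ satisfies the hypothesis of Lemma~\ref{lem:gen}(3).}
We use \eqref{eq:exp} and the fact that $d-1$ is odd.

{\it Case $\eps=0$.} Here
$\partial_\nu\widetilde M=\langle\delta\varphi f\rangle$. Comparing determinants
with \eqref{eq:residue} shows that $f$ is a square. So $f$ has no irreducible
factor of odd multiplicity.

{\it Case $\eps=1$.} Here $\delta=1$ and
$\partial_\nu\widetilde M=\langle\overline a_{N-1},\varphi f\rangle$. Comparing
determinants with \eqref{eq:residue} gives $\overline a_{N-1}\sim f$. Hence
\[
\langle f,\varphi f\rangle=\langle\alpha\varphi\rangle\oplus H
\quad\text{in }W(K(t)).
\]
Let $\pi\in K[t]$ be irreducible and let $f=\pi^jf_1$ with $j$ odd and
$\pi\nmid f_1$. Then $\pi\nmid\varphi$, and $H$ is constant, so $\partial_\pi$
maps the right side to zero. Thus $\langle f_1,\varphi f_1\rangle=0$ in
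$W(K[t]/(\pi))$. Taking determinants, we see that $\varphi$ is a square modulo
$\pi$.

\smallskip\noindent
{\it Step 4: the contradiction.}
By Lemma~\ref{lem:gen}(3), we have $f\equiv\kappa\beta^2\pmod\varphi$ with
$2\deg\beta\le\deg f$. The polynomials $fu_i^2=\overline E_{ii}$ have degree at
most $2d-2$, so $\deg(\beta u)\le d-1$. By \eqref{eq:f},
\[
\kappa\,(\beta u)(\beta u)^T=\gamma\,\overline v\,\overline v^T\ne0
\quad\text{over the field }K[t]/(\varphi).
\]
Hence $\overline v=\rho\,\beta u$ over this field, for a scalar $\rho$ with
$\rho^2=\kappa/\gamma$. Lemma~\ref{lem:gen}(2) gives $\rho\in K$. Both
$\overline v$ and $\rho\beta u$ have degree less than $d$, so they are equal as
polynomial vectors. Then $\overline\cM\,\overline v=0$ by \eqref{eq:f}, which
contradicts \eqref{eq:notker}.
\end{proof}

Degree two needs a separate argument, which uses uniformity.

\begin{lemma}\label{lem:two}
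For $d=2$ there is no symmetric uniform representation of size less than $5$.
\end{lemma}

\begin{proof}
Suppose there is one. Adding an identity block, we may assume that its size is
$4$. Write it as $M_0+M_1$, where $M_0$ is free of the $c_{ij}$ and $M_1$ is
homogeneous linear in them. As in \cite[Sec.~2]{BDDHP}, comparing degrees in the
$c_{ij}$ gives $\det M_0=0$ and $p=\tr(\adj(M_0)M_1)$. So
$\adj M_0=g\,uu^T\ne0$ with $g\in\C[\lambda,\mu]$ and
$u\in\C[\lambda,\mu]^4$. We have $\deg u\le1$, since $\deg\adj M_0\le3$. As
$p=g\,u^TM_1u$ can be specialized to $1$, the polynomial $g$ is constant and the
entries of $u$ have no common zero in $\C^2$.

If these entries spanned a space of dimension at most two, then after a linear
change of variables they would lie in the span of $1$ and $\lambda$. But then
$u^TM_1u$ would not contain $\mu^2$. So after a constant congruence we have
$u=[1,\lambda,\mu,0]^T$. Put $x=(1,\lambda,\mu)$, and write the entries of the
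leading $3\times3$ block of $M_0$ as $\sum_kn_{ijk}x_k$. The array $n_{ijk}$ is
symmetric in $i,j$, and $M_0u=0$ makes it skew-symmetric in $j,k$. Such an array
is zero. Hence $M_0$ has rank at most two, contradicting $\adj M_0\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All upper bounds are in Theorem~\ref{thm:upper}. Proposition~\ref{prop:adj}
gives $N\ge2d-1$, which settles odd $d$. For even $d\ge4$,
Theorem~\ref{thm:even} raises this bound to $2d$ for symmetric scaled
representations, and to $2d+1$ for symmetric rational ones, which include the
uniform ones. Lemma~\ref{lem:two} covers $d=2$.
\end{proof}

\begin{remark}
Part 2 of Theorem~\ref{thm:main} fails for $d=2$. Write $p=\ell+x^TGx$ with
$x=[\lambda,\mu]^T$, $G=G^T$, and $\deg\ell\le1$. Then
\[
p=\det\begin{bmatrix}\ell/\det G&x^T\\x&-\adj G\end{bmatrix}
\]
is a symmetric rational representation of size $3$.
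\end{remark}

\begin{remark}
For $d\ge3$, the lower bounds apply to every algorithm that computes a symmetric
representation of each real polynomial of degree $d$ using finitely many
constants, the four arithmetic operations, and comparisons. Indeed, run it on
coefficients that are algebraically independent over the field generated by its
constants. The output consists of rational functions of these coefficients, and
the determinant identity holds formally.
\end{remark}

\section{Other symmetry structures}\label{sec:other}
The methods of \cite{HMP} also accept complex Hermitian pencils. For these the
obstruction in even degree disappears.

\begin{proposition}\label{prop:herm}
For every $d\ge1$, the smallest uniform representation whose matrices $A,B,C$
are Hermitian for all real $c_{ij}$ has size $2d-1$.
\end{proposition}

\begin{proof}
The lower bound is in Proposition~\ref{prop:adj}. For the upper bound we use the
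construction of \cite[Ex.~5.3]{BDDHP} in the coordinates
$\zeta=\lambda+\mathrm i\mu$ and $\zeta^*=\lambda-\mathrm i\mu$. Write
\[
(-1)^{d-1}p=\sum_{j+k\le d}b_{jk}\,(\zeta^*)^j\zeta^k,
\]
and put $b_{jk}=0$ for $j+k>d$. The $b_{jk}$ are linear in the $c_{ij}$, and
$b_{kj}=b_{jk}^*$ for real $c_{ij}$. Let $Q$ be the matrix
$[b_{jk}]_{j,k=0}^{d-1}$, with $b_{0d}\zeta$ added in position $(0,d-1)$ and
$b_{d0}\zeta^*$ added in position $(d-1,0)$. Then $h^*Qh=(-1)^{d-1}p$ for
$h=[1,\zeta,\dots,\zeta^{d-1}]^T$ and real $\lambda,\mu$. Let $R$ express the
relations $h_{j+1}=\zeta h_j$. The proof of Lemma~\ref{lem:block}, with
conjugate transposes, gives the result.
\end{proof}

The symmetric formula also linearizes bivariate matrix polynomials, as they
occur in polynomial two-parameter eigenvalue problems, and preserves their
structure.

\begin{proposition}
Write \eqref{eq:M} as $M_0+\sum c_{ij}M_{ij}$. Let
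$F=\sum_{i+j\le d}\lambda^i\mu^jF_{ij}$ have symmetric (or Hermitian)
$n\times n$ coefficients. Then the pencil
\[
L=M_0\otimes I_n+\sum M_{ij}\otimes F_{ij}
\]
of size $(4\lfloor d/2\rfloor+1)\,n$ has symmetric (or Hermitian) coefficients
and is unimodularly equivalent to $\diag(F,I)$.
\end{proposition}

\begin{proof}
The pencils $M_0$ and $M_{ij}$ have real symmetric coefficients, which gives the
first claim. Congruence with $\diag(T,I)\otimes I_n$ takes $L$ to the form
\eqref{eq:reduced}, with $F$ in place of $q$ and $R_1\otimes I_n$ in place of
$R_1$. The starred blocks are eliminated as before.
\end{proof}

\section{Application to bivariate polynomial systems}\label{sec:appl}
Let $q_1,q_2$ be real polynomials, and let $M_i=A_i+\lambda B_i+\mu C_i$ be
their representations \eqref{eq:M}. As in \cite{HMP,PH}, the system $q_1=q_2=0$
leads to the real symmetric pencil $\Delta_1-\lambda\Delta_0$ with
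\[
\Delta_0=B_1\otimes C_2-C_1\otimes B_2,\qquad
\Delta_1=C_1\otimes A_2-A_1\otimes C_2 .
\]
For two quintics its size is $81$, compared with $121$ for the representations
of \cite{HMP}. The methods of \cite{HMP} preserve the sign characteristic, which
has a geometric meaning here.

\begin{proposition}\label{prop:sign}
Let $(\lambda_0,\mu_0)$ be a real solution of $q_1=q_2=0$ at which the Jacobian
determinant $J$ of $(q_1,q_2)$ is nonzero. Then $\lambda_0$ is an eigenvalue of
$\Delta_1-\lambda\Delta_0$, and the Thompson canonical form of the pencil
contains the $1\times1$ block $\operatorname{sign}(J)\,(\lambda_0-\lambda)$. In
particular, if $\lambda_0$ is a simple eigenvalue, its sign is that of $J$.
\end{proposition}

\begin{proof}
The vectors $v_i$ from Lemma~\ref{lem:block} satisfy $M_iv_i=q_ie_1$ and
$v_i^TM_iv_i=q_i$. At the solution we have $M_iv_i=0$, so differentiation gives
$v_i^TB_iv_i=\partial q_i/\partial\lambda$ and
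$v_i^TC_iv_i=\partial q_i/\partial\mu$ there. Let $z=v_1\otimes v_2$, evaluated
at the solution. Since
$\Delta_1-\lambda\Delta_0=C_1\otimes M_2-M_1\otimes C_2$, we obtain
\[
(\Delta_1-\lambda_0\Delta_0)\,z=0,\qquad z^T\Delta_0z=J .
\]
The Thompson canonical form \cite[Thm.~2.2]{HMP} splits a Hermitian pencil by
congruence into signed blocks for the real and infinite eigenvalues, blocks for
nonreal pairs, and singular blocks. Only the singular blocks and the blocks for
$\lambda_0$ contribute to $\ker(\Delta_1-\lambda_0\Delta_0)$, each by one
dimension. The form defined by $\Delta_0$ vanishes on the contribution of a
singular block, and on that of a block for $\lambda_0$ of size at least two. On
a $1\times1$ block $\sigma(\lambda_0-\lambda)$ it has the sign $\sigma$. Since
the form takes the value $J$ on the kernel, a $1\times1$ block with
$\sigma=\operatorname{sign}(J)$ must occur.
\end{proof}

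\section{Conclusions}\label{sec:concl}
The smallest symmetric uniform determinantal representation of bivariate
polynomials of degree $d$ has size $4\lfloor d/2\rfloor+1$, and for $d\ge3$ no
symmetric rational formula is smaller. For even $d\ge4$, one of the two extra
rows can be saved by scaling the determinant. For real polynomials, both can be
saved by passing to complex Hermitian matrices.

The lower bounds concern formulas that are rational in the coefficients. They do
not restrict methods that solve auxiliary nonlinear equations. We have also not
analyzed the conditioning of \eqref{eq:M}, and a good scaling of the basis
\eqref{eq:h} for large $d$ remains to be determined.

\begin{thebibliography}{99}
\bibitem{Beauville} A.~Beauville, \emph{Determinantal hypersurfaces}, Michigan
Math. J., 48 (2000), pp.~39--64.

\bibitem{BDDHP} A.~Boralevi, J.~van Doornmalen, J.~Draisma, M.~E.~Hochstenbach,
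and B.~Plestenjak, \emph{Uniform determinantal representations}, SIAM J. Appl.
Algebra Geom., 1 (2017), pp.~415--441; numbering as in arXiv:1607.04873.

\bibitem{DDM} F.~De~Ter\'an, F.~M.~Dopico, and D.~S.~Mackey, \emph{Spectral
equivalence of matrix polynomials and the index sum theorem}, Linear Algebra
Appl., 459 (2014), pp.~264--333.

\bibitem{Dixon} A.~C.~Dixon, \emph{Note on the reduction of a ternary quantic to
a symmetrical determinant}, Proc. Cambridge Philos. Soc., 11 (1902),
pp.~350--351.

\bibitem{DLPV} F.~M.~Dopico, P.~W.~Lawrence, J.~P\'erez, and P.~Van Dooren,
\emph{Block Kronecker linearizations of matrix polynomials and their backward
errors}, Numer. Math., 140 (2018), pp.~373--426.

\bibitem{Eisenbud} D.~Eisenbud, \emph{Commutative Algebra with a View Toward
Algebraic Geometry}, Springer, 1995.

\bibitem{EHU} D.~Eisenbud, C.~Huneke, and B.~Ulrich, \emph{The regularity of Tor
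and graded Betti numbers}, Amer. J. Math., 128 (2006), pp.~573--605.

\bibitem{GKKP} B.~Grenet, E.~Kaltofen, P.~Koiran, and N.~Portier,
\emph{Symmetric determinantal representation of formulas and weakly skew
circuits}, arXiv:1007.3804.

\bibitem{HMP} M.~E.~Hochstenbach, C.~Mehl, and B.~Plestenjak, \emph{Solving
singular generalized eigenvalue problems. Part III: structure preservation},
arXiv:2406.07109.

\bibitem{KNP} M.~Kummer, S.~Naldi, and D.~Plaumann, \emph{Spectrahedral
representations of plane hyperbolic curves}, arXiv:1807.10901.

\bibitem{MH} J.~Milnor and D.~Husemoller, \emph{Symmetric Bilinear Forms},
Springer, 1973.

\bibitem{Plestenjak} B.~Plestenjak, \emph{Minimal determinantal representations
of bivariate polynomials}, arXiv:1607.03969.

\bibitem{PH} B.~Plestenjak and M.~E.~Hochstenbach, \emph{Roots of bivariate
polynomial systems via determinantal representations}, SIAM J. Sci. Comput., 38
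(2016), pp.~A765--A788.

\bibitem{Quarez} R.~Quarez, \emph{Symmetric determinantal representation of
polynomials}, Linear Algebra Appl., 436 (2012), pp.~3642--3660.
\end{thebibliography}

\end{document}
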